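# ON STRONG DUALITY IN PARETO OPTIMIZATION. A SHORT PROOF BY MEANS OF EXPONENTIAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A short, self-contained proof is given of the Strong Duality Theorem of Giannessi, Mastroeni and Pellegrini for the Pareto problem $\min f(x)$, $g(x)\ge 0$, $x\in X$. The assumptions are that $(f,-g)$ is subconvexlike and that a generalized Slater condition holds at a minimum point. The multipliers are limits of the terms of a sum of exponentials, which is minimized over the cone generated by the image. No separation theorem is used. The original statement prints the convexity assumption with the opposite sign, and an example shows that this sign has to be corrected.

**KEY WORDS.** Vector optimization, duality, image space, subconvexlike function, theorem of the alternative, exponential weights.

**AMS Classification:** 90C29, 90C46

## 1. INTRODUCTION

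In [6] the theory of Vector Optimization is built upon the separation of two sets in the image space. Its results on separation, saddle points and duality come together in the Strong Duality Theorem ([6], Theorem 10), which we regard as the main theorem of that paper. The proof given there quotes three results of [11] and one of [1], and then applies Theorem 8 and Lemma 4 of [6]; the latter rests on two further lemmas.

A shorter route can be assembled from the literature. One applies the theorem of the alternative of Fan, Glicksberg and Hoffman [4], in Jeyakumar's form for subconvexlike functions [8,9], and turns the resulting vector of multipliers into a matrix of rank at most one, as in [15]. This is the simplest earlier proof known to us. Its substance lies in the theorem of the alternative, which is derived from a separation theorem or, as in [14], from a form of the Hahn–Banach Theorem.

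The purpose of this paper is to remove that machinery. We write the multipliers down as limits of exponentials. This requires one convergent subsequence and the derivative of a function of one variable.

Exponential weights are an old device. For linear systems, a sum of exponentials is minimized in the proof of Gordan's Theorem in [2, Sect. 2.2], and limits of the weights are studied in the analysis of boosting [3,16]. These are the arguments closest to ours. Related ideas give martingale measures [13] and the minimax theorem for matrix games [5], while quadratic penalties give the multiplier rule for smooth problems [7,12]. What we add is the observation that, if the sum is minimized over the cone generated by the image, then the device applies directly to a subconvexlike function on an arbitrary set.

Sect. 2 fixes the notation and the assumptions. Sects. 3 and 4 contain the whole proof. Sect. 5 obtains the necessary condition of [6, Theorem 5] from the same lemma, and Sect. 6 compares the argument with the earlier ones.

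## 2. IMAGE SPACE AND THE DUAL PROBLEM

Inequalities between vectors or matrices are meant componentwise; in particular, $z>0$ means that every component of $z$ is positive. Let $\ell,m$ be positive integers, $\mathcal I:=\{1,\dots,\ell\}$ and $C:=\mathbb R^\ell_+$. For $S\subseteq\mathbb R^\ell$, put

$$\operatorname{Min}S:=\{z\in S: z-z'\notin C\setminus\{0\},\ \forall z'\in S\},\qquad \operatorname{Max}S:=-\operatorname{Min}(-S).$$

Given a nonempty set $X$ and functions $f:X\to\mathbb R^\ell$, $g:X\to\mathbb R^m$, the *Pareto problem* is

$$\min{}_{C\setminus\{0\}}f(x),\quad\text{s.t. } x\in K:=\{x\in X: g(x)\ge0\}.\tag{2.1}$$

Its set of optimal values is $\Delta_1:=\operatorname{Min}f(K)$. A point $y\in K$ is a *vector minimum point* (v.m.p.) iff $f(y)\in\Delta_1$.

For each $\ell\times m$ matrix $\Lambda\ge0$, set

$$\mathcal L(x;\Lambda):=f(x)-\Lambda g(x),\qquad \Psi(\Lambda):=\operatorname{Min}\{\mathcal L(x;\Lambda):x\in X\}.$$

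The optimal values of the *dual problem* (7.6) of [6] form the set

$$\Delta_2:=\operatorname{Max}\bigcup_{\Lambda\ge0}\Psi(\Lambda),\tag{2.2}$$

and the *duality gap* is $\Delta:=\Delta_1-\Delta_2$.

The two assumptions are the following; they are Definition 5 (for the orthant) and Condition 1 of [6]. The second is attributed there to [10].

**Definition 1.** A function $F:X\to\mathbb R^N$ is *subconvexlike* iff there is a vector $a>0$ with this property: for all $x',x''\in X$, $\alpha\in[0,1]$ and $\epsilon>0$, some $x\in X$ satisfies

$$F(x)\le(1-\alpha)F(x')+\alpha F(x'')+\epsilon a.\tag{2.3}$$

**Condition 1** (at $y\in K$). For each $i\in\mathcal I$ there is $x^i\in X$ such that $g(x^i)>0$ and $f_j(x^i)<f_j(y)$ for all $j\ne i$.

We will assume that $(f,-g)$ is subconvexlike. This holds, for instance, when $X$ is convex, $f$ is convex and $g$ is concave, which is the setting of Proposition 6 of [6]. In Theorem 10 of [6] the assumption is printed for $(-f,g)$. This is a slip of sign: read literally together with Definition 5 of [6], the statement is false.

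**Example 1.** Take $\ell=m=1$, $X=[-1,1]$, $f(x)=\min\{x,0\}$ and $g(x)=x$. Both components of $(-f,g)$ are convex, $y=0$ is a minimum point, and Condition 1 holds with $x^1=1$. The Lagrangian is concave in $x$, so its minimum is attained at an end point and equals $\min\{\Lambda-1,-\Lambda\}$. Hence $\Delta_1=\{0\}$, $\Delta_2=\{-1/2\}$ and $0\notin\Delta$.

## 3. SEPARATION

The statement of the next lemma is known [4,8,9]. The simplification lies in its proof.

**Lemma 1.** Let $h:X\to\mathbb R^N$ be such that $-h$ is subconvexlike and no $x\in X$ satisfies $h(x)>0$. Then there is $p\in\mathbb R^N_+\setminus\{0\}$ such that

$$\langle p,h(x)\rangle\le0,\quad\forall x\in X.\tag{3.1}$$

**Proof.** Put

$$P(z):=\sum_{k=1}^N e^{-z_k},\qquad \mu:=\inf\{P(t\,h(x)):t>0,\ x\in X\}.$$

Every $h(x)$ has a nonpositive component, so $\mu\ge1$.

Let $t,s>0$ and $x',x''\in X$. By (2.3) with $F=-h$ and $\alpha=s/(t+s)$, for every $\epsilon>0$ some $x\in X$ satisfies $(t+s)h(x)\ge t\,h(x')+s\,h(x'')-(t+s)\epsilon a$. Since $P$ is continuous and decreasing in each variable, letting $\epsilon\downarrow0$ gives

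$$P\big(t\,h(x')+s\,h(x'')\big)\ge\mu.\tag{3.2}$$

Choose points $z^r$, $r=1,2,\dots$, of the form $t\,h(x')$, with $P(z^r)\to\mu$. The positive numbers $e^{-z^r_k}$ are bounded, so along a subsequence the limits

$$p_k:=\lim_r e^{-z_k^r},\qquad k=1,\dots,N,$$

exist. Then $p\ge0$ and $\sum_kp_k=\mu\ge1$. For any $x\in X$ and $s>0$, (3.2) gives $P(z^r+s\,h(x))\ge\mu$, and in the limit

$$\sum_{k=1}^Np_k\,e^{-s h_k(x)}\ \ge\ \sum_{k=1}^Np_k .$$

The two sides agree at $s=0$. Hence the derivative of the left-hand side at $s=0$, which is $-\langle p,h(x)\rangle$, is nonnegative. □

## 4. DUALITY

The passage from Lemma 1 to the dual problem follows the classical pattern; compare [15, Chapter 5].

**Theorem 1 (Strong Duality Theorem).** Let $y$ be a v.m.p. of (2.1). If $(f,-g)$ is subconvexlike and Condition 1 holds at $y$, then $f(y)\in\Delta_1\cap\Delta_2$. In particular, $0\in\Delta$.

**Proof.** Let $h(x):=(f(y)-f(x),\,g(x))$, so that $h(X)$ is the image of (2.1). The function $-h$ differs from $(f,-g)$ by a constant, and $h(x)>0$ would contradict the optimality of $y$. Lemma 1 therefore gives $p=(\theta,\lambda)\in\mathbb R^\ell_+\times\mathbb R^m_+$, $p\neq0$, satisfying (3.1).

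All the components of $h(x^i)$, except possibly the $i$-th, are positive. Thus $\theta_i=0$ would give $\langle p,h(x^i)\rangle>0$, against (3.1). Hence $\theta>0$, and we may scale $p$ so that $\sum_i\theta_i=1$. Let $\bar\Lambda\ge 0$ be the matrix whose $\ell$ rows all equal $\lambda^T$. Then (3.1) reads

$$\langle\theta,f(y)\rangle\le\langle\theta,f(x)\rangle-\langle\lambda,g(x)\rangle=\langle\theta,\mathcal L(x;\bar\Lambda)\rangle,\quad\forall x\in X.\tag{4.1}$$

At $x=y$ we get $\langle\lambda,g(y)\rangle\le0$. Since $\lambda\ge0$ and $g(y)\ge0$, this product vanishes, so $\mathcal L(y;\bar\Lambda)=f(y)$. As $\theta>0$, (4.1) excludes $f(y)-\mathcal L(x;\bar\Lambda)\in C\setminus\{0\}$ for every $x\in X$. Therefore $f(y)\in\Psi(\bar\Lambda)$.

Finally, suppose that $z-f(y)\in C\setminus\{0\}$ for some $\Lambda\ge0$ and $z\in\Psi(\Lambda)$. Then

$$z-\mathcal L(y;\Lambda)=[z-f(y)]+\Lambda g(y)\in C\setminus\{0\},$$

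which contradicts $z\in\Psi(\Lambda)$. Hence $f(y)\in\Delta_2$, while $f(y)\in\Delta_1$ by assumption. □

## 5. NECESSARY OPTIMALITY CONDITIONS

Lemma 1 also gives the multiplier rule of [6, Theorem 5], without a separate linearization lemma. The semiderivatives considered in that theorem satisfy (5.1) below by their definition.

**Theorem 2.** Let $X=\mathbb R^n$ and let $y$ be a v.m.p. of (2.1). Suppose that $\varphi:\mathbb R^n\to\mathbb R^\ell$ and $\gamma:\mathbb R^n\to\mathbb R^m$ are such that the components of $\varphi$ and $-\gamma$ are sublinear and, for all $i$ and $j$,

$$\limsup_{d\to0}\frac{f_i(y+d)-f_i(y)-\varphi_i(d)}{\|d\|}\le0\le\liminf_{d\to0}\frac{g_j(y+d)-g_j(y)-\gamma_j(d)}{\|d\|}.\tag{5.1}$$

Then there is a nonzero $(\theta,\lambda)\in\mathbb R^\ell_+\times\mathbb R^m_+$ such that $\langle\lambda,g(y)\rangle=0$ and

$$\langle\theta,\varphi(d)\rangle-\langle\lambda,\gamma(d)\rangle\ge0,\quad\forall d\in\mathbb R^n.$$

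**Proof.** The function $h(d):=(-\varphi(d),\,g(y)+\gamma(d))$ has concave components. If $h(d)>0$, then for all small $t>0$ and all $i,j$, (5.1) gives

$$f_i(y+td)-f_i(y)\le t\varphi_i(d)+o(t)<0,$$

$$g_j(y+td)\ge(1-t)g_j(y)+t\,[g_j(y)+\gamma_j(d)]-o(t)>0,$$

against the optimality of $y$. Lemma 1 thus gives a nonzero $(\theta,\lambda)\ge0$ with

$$\langle\theta,\varphi(d)\rangle-\langle\lambda,\gamma(d)\rangle\ge\langle\lambda,g(y)\rangle\ge0,\quad\forall d\in\mathbb R^n.$$

At $d=0$ this yields $\langle\lambda,g(y)\rangle=0$. □

## 6. SOME REMARKS ON THE PROOF

The route through [8,9] shares Sect. 4 with ours, and it reaches Lemma 1 in three steps:

(i) the set $E:=h(X)-\operatorname{int}\mathbb R^N_+$ is shown to be convex;

(ii) $E$ is separated from the origin by a hyperplane;

(iii) the normal to the hyperplane is shown to be nonnegative, and the inequality is carried over from $E$ to $h(X)$.

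In step (ii) the origin may lie on the boundary of $E$. The usual finite-dimensional proof of that step approximates the origin by points outside the closure of $E$, which calls for a further lemma on convex sets. It then projects these points onto the closure, derives the variational inequality of the projection, normalizes, and extracts a convergent subsequence.

The proof in Sect. 3 replaces all three steps. It uses no convex set and no projection. The multipliers are nonnegative because they are limits of exponentials, and they do not all vanish because $\mu\ge1$. The argument is about as long as (i) and (iii) together, so what is saved is the separation theorem with its proof. Compared with [6], the scalar and vector saddle point theorems and the image gap are dispensed with as well.

The method relies on the componentwise order. Like Theorem 10 of [6], Theorem 1 is confined to $C=\mathbb R^\ell_+$.
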